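\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\vH}{v_{\cH}}
\newcommand{\vS}{v_{\cS}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\tth}{\widetilde{\theta}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\begin{center}
{\bf\large The price of unequal means: minimax deviations\\
for heterogeneous heavy-tailed samples}\\[10pt]
{\small\it Claude. Autonomous unpublished manuscript}
\end{center}

{\small\noindent
{\sc Abstract:}
We estimate the average of the means of $n$ independent real random variables,
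given a bound $\sigma^2$ on their average variance and a bound $\tau^2$ on the
dispersion of their means. The empirical mean has variance at most $\sigma^2/n$
but poor deviations. Catoni's M-estimators satisfy a sub-Gaussian bound, but with
variance $\sigma^2+\tau^2$. We prove that the minimax deviations are governed by
the logarithmic mean $\tau^2/\log(1+\tau^2/\sigma^2)$ of these two variances. Our
bound is non-asymptotic and has the optimal exponent at every deviation level. It
holds unchanged when only the ratio $\tau/\sigma$ is known, whereas adapting to
this ratio is impossible. We also compute the optimal variance when the centered
observations are identically distributed. For $\tau^2\le 5.6\,\sigma^2$ it equals
$\sigma^2+0.1957\ldots\tau^2$, and it is reached by the widest of Catoni's
influence functions.
}

\section{Introduction}

Let $Y_1,\dots,Y_n$ be independent real random variables with means
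$m_1,\dots,m_n$. We want to estimate $m=\frac1n\sum_{i=1}^n m_i$ at a high
confidence level $1-2\epsilon$, using assumptions on second moments only. Unequal
means occur when a population or an integral is sampled with one draw per stratum,
or when a signal is observed on a grid with additive noise. The variability of
such a sample has two sources, which we keep apart in the models
\begin{align*}
\cH_{\sigma,\tau}&=\Bigl\{\P=\bigotimes_{i=1}^n\P_i\;:\;
\frac1n\sum_{i=1}^n\Var(Y_i)\le\sigma^2,\quad
\frac1n\sum_{i=1}^n(m_i-m)^2\le\tau^2\Bigr\},\\
\cS_{\sigma,\tau}&=\bigl\{\P\in\cH_{\sigma,\tau}\;:\;
\text{the variables } Y_i-m_i \text{ are identically distributed}\bigr\}.
\end{align*}
Throughout, $\sigma>0$, $v=\sigma^2+\tau^2$ and $L=\log(\epsilon^{-1})$.

The empirical mean does not feel $\tau$. Its variance is at most $\sigma^2/n$,
which is the reason for stratifying a sample. With heavy tails, however, its
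deviations can be of order $\sigma/\sqrt{n\epsilon}$. Catoni \cite{Cat} showed
that some M-estimators do much better on i.i.d.\ samples. He remarked
\cite[Section 8]{Cat} that his proof extends to independent variables, giving in
$\cH_{\sigma,\tau}$, with probability at least $1-2\epsilon$,
\begin{equation}\label{eq:cat}
|\hth-m|\le\sqrt{\frac{2vL}{n-2L}}.
\end{equation}
This is the bound for an i.i.d.\ sample drawn from $\frac1n\sum_i\P_i$, so the
benefit of stratification has disappeared. How much of it really has to be given
up in exchange for sub-Gaussian deviations?

The answer involves the logarithmic mean
\[
\Lambda(x,y)=\frac{y-x}{\log y-\log x}=\int_0^1x^{1-u}y^u\,du,\qquad \Lambda(x,x)=x.
\]
We will build an M-estimator for which \eqref{eq:cat} becomes
\begin{equation}\label{eq:main}
|\hth-m|\le\sqrt{\frac{2\vH L}{n-L}},\qquad
\vH=\Lambda(\sigma^2,v)=\frac{\tau^2}{\log(1+\tau^2/\sigma^2)},
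\end{equation}
and prove that no estimator can replace $\vH$ by a smaller constant. Thus a small
dispersion of the means counts for half of its value, and a large one is divided
by a logarithm. In particular $v/\vH$ is unbounded, and so is $\vH/\sigma^2$. More
precisely, the minimax probability of an error of any given size $\eta$ decays
with exponent $\eta^2/[2\Lambda(\sigma^2,v+\eta^2)]$.

We then ask what has to be known about $\sigma$ and $\tau$. Their ratio is enough:
one estimator satisfies \eqref{eq:main} at all scales, with the same constants.
Without the ratio, no estimator comes within a constant factor of the minimax
deviations in all the models.

In the smaller model $\cS_{\sigma,\tau}$ the optimal variance is different, and we
compute it for all $\sigma$ and $\tau$. This sheds some light on a choice left
open in \cite{Cat}, where the same bound is proved for all influence functions
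lying between a narrowest and a widest one. When $\tau^2\le5.6\,\sigma^2$, the
widest one turns out to be asymptotically minimax in $\cS_{\sigma,\tau}$ among all
estimators.

The closest earlier work concerns i.i.d.\ samples. Van Parys and Zwart \cite{PZ}
proved that the minimax exponent is then $\frac12\log(1+\eta^2/\sigma^2)$, which
is our formula for $\tau=0$. They reach it with a monotone influence function
squeezed between two envelopes obtained by convex duality, and we borrow the use
of envelopes from them and from \cite{Cat}. The corresponding extremal two-point
distributions were found by Nishiyama \cite{Nis}, and they enter our first lower
bound. Estimators that do not need the variance were studied by Devroye, Lerasle,
Lugosi and Oliveira \cite{DLLO}, and Lee and Valiant \cite{LV} obtained the
optimal constant up to a factor $1+o(1)$.

The new difficulty is that our constraints on $(\P_1,\dots,\P_n)$ are not convex,
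even for a fixed $m$, because mixing distributions with different means creates
variance. A single quadratic envelope does not separate $\sigma^2$ from $\tau^2$.
We need one envelope for each possible value of $m_i$, and all of them have to be
compatible with one another.

Our problem also differs from the estimation of a mean shared by observations with
unequal variances \cite{DLLZ,WR}, where $\tau=0$. Averages of $n$ deterministic
parameters are treated in great generality by Polyanskiy and Wu \cite{PW}, but
under quadratic risk, for which the empirical mean is already minimax here.

\section{Some M-estimators for unequal means}\label{sec:M}

Our influence functions depend on a shape parameter $t>0$. Let us put
\[
q=e^t,\quad p=\frac{t}{\sinh t},\quad
a=\frac{p-q^{-1}}{q-q^{-1}},\quad
c=\frac{1-p^2}{(q-p)^2},\quad
d=\frac{2(t\coth t-1)}{(q-p)^2}.
\]
These constants are positive, since $q^{-1}<p<1<q$ and $t\coth t>1$. Consider
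\begin{gather*}
B(z)=dz^2-\frac{2z}{q}-2t,\\
U(x,z)=cz^2+(x+q+z)^2,\qquad U_+(x,z)=cz^2+(x+q+z)_+^2,
\end{gather*}
and, for $w\in(0,1)$,
\begin{equation}\label{eq:G}
G_w(x)=\inf_{z\in\R}\Bigl\{wB(z)+\log\bigl[1-w+wU_+(x,z)\bigr]\Bigr\}.
\end{equation}
The function $G_w$ is non-decreasing and bounded from below. Only $w=1/2$ is
needed in this section; the other values will serve in the next one. The
constants have been chosen to make the following lemma true. It is proved in
Section \ref{pf:key}.

\begin{lemma}\label{lem:key}
If $wx+(1-w)x'\ge0$, then
\begin{equation}\label{eq:compat}
G_w(x)+G_{1-w}(x')\ge0.
\end{equation}
Moreover, for any $\mu\in\R$ there is $z(\mu)\in\R$ such that
\begin{equation}\label{eq:zmu}
B\bigl(z(\mu)\bigr)+U\bigl(\mu,z(\mu)\bigr)-1=2p\mu+a\mu^2.
\end{equation}
\end{lemma}

We take as influence function
\[
\psi_t(x)=\tfrac12\bigl[G_{1/2}(x)-G_{1/2}(-x)\bigr].
\]
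It is odd and non-decreasing. It is continuous, because $G_{1/2}$ is an infimum of
$1$-Lipschitz functions. It tends to $+\infty$ with $x$, as can be seen by
separating the cases $z\le-x/2$ and $z>-x/2$ in \eqref{eq:G}. Hence, for
$\alpha>0$, the solutions of
\begin{equation}\label{eq:Mest}
\sum_{i=1}^n\psi_t\bigl[\alpha(Y_i-\theta)\bigr]=0
\end{equation}
form a non-empty compact interval. We let $\hth$ be its midpoint.

Inequality \eqref{eq:compat} shows that $\psi_t\le G_{1/2}$. If $X$ has mean $\mu$
and variance $V$, we therefore have, for any $z$,
\[
\E\bigl[e^{\psi_t(X)}\bigr]\le e^{B(z)/2}\,\frac{1+U(\mu,z)+V}{2}
\le\exp\Bigl[\frac{B(z)+U(\mu,z)-1+V}{2}\Bigr].
\]
Although the estimator does not know $\mu$, we are free to choose $z=z(\mu)$ here.

\begin{prop}\label{prop:mgf}
For any random variable $X$ with mean $\mu$ and variance $V<\infty$,
\[
\log\E\bigl[e^{\psi_t(X)}\bigr]\le p\mu+\frac{a\mu^2+V}{2}.
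\]
\end{prop}

Let us now fix a deviation level $\eta>0$ and choose
\begin{equation}\label{eq:param}
t=\frac12\log\Bigl(1+\frac{\tau^2+\eta^2}{\sigma^2}\Bigr),\qquad
\alpha=\frac{\eta}{q\sigma^2}.
\end{equation}
We also introduce the exponent
\begin{equation}\label{eq:I}
I(\eta)=\frac{t\,\eta^2}{\tau^2+\eta^2}=\frac{\eta^2}{2\Lambda(\sigma^2,v+\eta^2)}.
\end{equation}
We have $\tau^2+\eta^2=\sigma^2(q^2-1)$, $a(q^2-1)=pq-1$ and $p/q=2t/(q^2-1)$. Let
$\mu_i$ and $V_i$ be the mean and variance of $X_i=\alpha(Y_i-m-\eta)$. In
$\cH_{\sigma,\tau}$,
\begin{equation}\label{eq:sum}
\begin{split}
\frac1n\sum_{i=1}^n\bigl(2p\mu_i+a\mu_i^2+V_i\bigr)
&\le-2p\alpha\eta+\alpha^2\bigl[a(\tau^2+\eta^2)+\sigma^2\bigr]\\
&=-2p\alpha\eta+\alpha^2pq\sigma^2=-\frac{p\eta^2}{q\sigma^2}=-2I(\eta).
\end{split}
\end{equation}
The event $\hth\ge m+\eta$ implies that $\sum_i\psi_t(X_i)\ge0$. By Markov's
inequality and independence, its probability is at most
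$\prod_i\E[e^{\psi_t(X_i)}]$. Changing $Y_i$ into $-Y_i$ deals with the other
tail, and we have proved the following.

\begin{prop}\label{prop:upper}
With the parameters \eqref{eq:param}, for any $n\ge1$ and any
$\P\in\cH_{\sigma,\tau}$,
\[
\P(\hth\ge m+\eta)\le e^{-nI(\eta)}\qquad\text{and}\qquad
\P(\hth\le m-\eta)\le e^{-nI(\eta)}.
\]
\end{prop}

For $y\ge x$ we have $\partial_y\Lambda(x,y)=\int_0^1u(x/y)^{1-u}du\le1/2$.
Consequently $I(\eta)\ge\eta^2/(2\vH+\eta^2)$, which gives a confidence interval
in closed form.

\begin{cor}\label{cor:radius}
Assume that $n>L$ and take $\eta=\sqrt{2\vH L/(n-L)}$. For any
$\P\in\cH_{\sigma,\tau}$, with probability at least $1-2\epsilon$,
$|\hth-m|<\eta$.
\end{cor}

The limit $t\to0$ makes the comparison with \cite{Cat} transparent. The constants
$(p,q,a,c,d)$ tend to $(1,1,\frac12,\frac13,\frac23)$. Lemma \ref{lem:key}, read
for fixed values of the variables in the infima, passes to the limit, and we
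obtain a function $\psi_0$. Taking $z=0$ in \eqref{eq:G} shows that
$\psi_0(x)\le\log(1+x+x^2/2)$, so that $\psi_0$ belongs to Catoni's family. It
satisfies
\[
\log\E\bigl[e^{\psi_0(X)}\bigr]\le\mu+\frac{\mu^2}{4}+\frac V2,
\]
where the bound valid for the whole family has $\mu^2/2$ in place of $\mu^2/4$.

\section{Adapting to an unknown scale}\label{sec:adapt}

Suppose now that $\P\in\cH_{\sigma,r\sigma}$, where $r\ge0$ is known and $\sigma$
is not. We aim at an error $\zeta\sigma$, for a given $\zeta>0$. When
$\tau=r\sigma$ and $\eta=\zeta\sigma$, neither the shape parameter nor the
exponent depends on $\sigma$. They are equal to
\[
t=\frac12\log(1+r^2+\zeta^2)\qquad\text{and}\qquad J=\frac{t\,\zeta^2}{r^2+\zeta^2}.
\]
Only $\alpha$ is unknown, and we put $\alpha_s=\zeta/(qs)$ for each candidate
value $s$ of $\sigma$.

Lepski's method, as used in \cite[Section 3]{Cat}, would cost a factor two and a
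union bound. We will instead compare two candidates $s$ and $s'$ through
\eqref{eq:compat}, with $w=s/(s+s')$. This requires a bound uniform in $w$, which
the next lemma provides at no cost. For variables with equal means it is due to
Ming, Shen and Wang \cite{MSW}. Its proof, in Section \ref{pf:max}, is a
continuous version of the demimartingale argument, which goes back to Newman and
Wright \cite{NW}.

\begin{lemma}\label{lem:max}
Let $U_1,\dots,U_n$ be independent non-negative random variables with finite means
$u_1,\dots,u_n$, and let
\[
M(w)=\prod_{i=1}^n\frac{1-w+wU_i}{1-w+wu_i}.
\]
For any $K>1$, $\P\bigl[\sup_{0\le w<1}M(w)\ge K\bigr]\le1/K$.
\end{lemma}

For each choice of sign, let $\Theta_\pm$ be the set of those $\theta\in\R$ for
which there is a rational $s>0$ such that
\begin{equation}\label{eq:Theta}
\frac1n\sum_{i=1}^nG_w\bigl[\pm\alpha_s(Y_i-\theta)\bigr]<(1-2w)J
\qquad\text{for all rational }w\in(0,1).
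\end{equation}
(Rational values are used only to make measurability obvious.) Since $G_w$ is
non-decreasing, $\Theta_+$ is stable under increase of $\theta$ and $\Theta_-$
under decrease.

Every point of $\Theta_-$ is smaller than every point of $\Theta_+$. Indeed, let
$\theta\in\Theta_+$ and $\theta'\in\Theta_-$, with scales $s$ and $s'$, and
suppose that $\theta'\ge\theta$. For $w=s/(s+s')$,
\[
w\alpha_s(Y_i-\theta)+(1-w)\alpha_{s'}(\theta'-Y_i)
=\frac{\zeta(\theta'-\theta)}{q(s+s')}\ge0.
\]
Let us add the inequalities \eqref{eq:Theta} for $(\theta,s,w)$ and
$(\theta',s',1-w)$. The right-hand sides cancel, whereas the left-hand sides have
a non-negative sum by \eqref{eq:compat}. This is a contradiction.

Next, let $s$ be rational and let $\P\in\cH_{s,rs}$. Put
$X_i=\alpha_s(Y_i-m-\zeta s)$, with mean $\mu_i$ and variance $V_i$, and put
$z_i=z(\mu_i)$ and $U_i=U(X_i,z_i)$. The mean of $U_i$ is $u_i=U(\mu_i,z_i)+V_i$.
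Using $\log(1-w+wu_i)\le w(u_i-1)$, then \eqref{eq:zmu} and \eqref{eq:sum}, we get
for all $w\in(0,1)$
\[
\sum_{i=1}^nG_w(X_i)\le\log M(w)+w\sum_{i=1}^n\bigl[B(z_i)+u_i-1\bigr]
\le\log M(w)-2wnJ.
\]
Lemma \ref{lem:max} with $K=e^{nJ}$, and the same argument for $-Y_i$, give
\begin{equation}\label{eq:cover}
\P(m+\zeta s\notin\Theta_+)\le e^{-nJ},\qquad
\P(m-\zeta s\notin\Theta_-)\le e^{-nJ}.
\end{equation}

The sets $\Theta_\pm$ are never empty. To see this, apply \eqref{eq:cover} to the
deterministic sample whose entries are all equal to $y$. The event
$y+\zeta\in\Theta_+$ has positive probability, so it holds. By monotonicity of
$G_w$, it follows that $\max_iY_i+\zeta\in\Theta_+$ for every sample, and likewise
$\min_iY_i-\zeta\in\Theta_-$. We may thus define
\[
\tth=\tfrac12\bigl(\sup\Theta_-+\inf\Theta_+\bigr),
\]
which satisfies $\sup\Theta_-\le\tth\le\inf\Theta_+$. Since
$\cH_{\sigma,r\sigma}\subset\cH_{s,rs}$ for $s\ge\sigma$, we can let $s$ decrease
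to $\sigma$ in the bounds on $\tth$ that follow from \eqref{eq:cover}.

\begin{prop}\label{prop:adapt}
The estimator $\tth$ depends only on $r$, $\zeta$ and the sample. For any
$\sigma>0$ and any $\P\in\cH_{\sigma,r\sigma}$,
\[
\P(\tth>m+\zeta\sigma)\le e^{-nJ}\qquad\text{and}\qquad
\P(\tth<m-\zeta\sigma)\le e^{-nJ}.
\]
In particular, if $n>L$ and $\zeta^2=2\Lambda(1,1+r^2)L/(n-L)$, then $\tth$
satisfies \eqref{eq:main} with probability at least $1-2\epsilon$ in every model
$\cH_{\sigma,\tau}$ such that $\tau/\sigma=r$.
\end{prop}

\section{Mean estimates under identically distributed noise}\label{sec:S}

The least favourable distributions in $\cH_{\sigma,\tau}$ will turn out to put all
the variance on the observations whose means are unusual. This is not possible in
$\cS_{\sigma,\tau}$, where the optimal variance is smaller. To describe it, let us
put, for $0<\rho<1$,
\[
H(\rho)=\rho-1-\log\rho,\qquad
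\Gamma(\rho)=\frac{(1-\rho)^2}{2H(\rho)}
=\Bigl(\int_0^1\frac{2u\,du}{1-u+u\rho}\Bigr)^{-1}.
\]
As a harmonic mean of positive affine functions, $\Gamma$ is concave. It is
strictly concave, being analytic and not affine. Moreover $\Gamma(0+)=0$,
$\Gamma'(0+)=+\infty$ and $\Gamma'(1-)=2/3$. There is therefore a unique $\rho_*$
such that $\Gamma'(\rho_*)=1$. Numerically,
\[
\rho_*^{-1}\simeq5.62\qquad\text{and}\qquad
\chi_*:=\Gamma(\rho_*)-\rho_*\simeq0.1957.
\]
For $\tau>0$, let us set
\begin{equation}\label{eq:rho}
\rho=\min\{\rho_*,\sigma^2/\tau^2\},\qquad b=\Gamma'(\rho)\ge1,\qquad
\chi=\Gamma(\rho)-\rho b>0,
\end{equation}
and
\[
\vS=\begin{cases}
\sigma^2+\chi_*\tau^2,&\tau^2\le\sigma^2/\rho_*,\\[2pt]
\tau^2\,\Gamma(\sigma^2/\tau^2),&\tau^2>\sigma^2/\rho_*.
\end{cases}
\]
In both cases,
\begin{equation}\label{eq:vS}
\vS=b\sigma^2+\chi\tau^2=(\sigma^2-\rho\tau^2)+\tau^2\Gamma(\rho).
\end{equation}
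The first expression will come out of the upper bound and the second one out of
the lower bound.

Let $Q_b(x)=1+x+bx^2/2$ and consider the influence function
\[
\phi_b(x)=\sign(x)\min\bigl\{|x|,\log Q_b(|x|)\bigr\}.
\]
For $b=1$ this is $\sign(x)\log(1+|x|+x^2/2)$, the widest function of \cite{Cat}.
Let $\hth_{b,\alpha}$ be the solution of \eqref{eq:Mest} with $\phi_b$ in place of
$\psi_t$. The coefficient $\chi$ measures how far $\phi_b$ is from the identity,
as the next lemma shows. It is proved in Section \ref{pf:phi}.

\begin{lemma}\label{lem:phi}
With $b$ and $\chi$ as in \eqref{eq:rho}, $|\phi_b(x)-x|\le\chi x^2/2$ for all
$x$. Moreover $1/6\le\chi_*\le1/4$. If $X$ has mean $\mu$ and variance at most
$s^2$, then
\begin{equation}\label{eq:b1}
\log\E\bigl[e^{\phi_1(X)}\bigr]\le\mu+\frac{\chi_*\mu^2}{2}
+\frac{s^2}{2}\Bigl(1-\mu+\frac{\mu^2}{2}\Bigr).
\end{equation}
If $b>1$ and $0\le s\le1$, then, for a constant $C$ depending only on $b$,
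\begin{equation}\label{eq:bgen}
\log\E\bigl[e^{\phi_b(X)}\bigr]\le\mu+\frac{\chi\mu^2+bs^2}{2}+Cs(\mu^2+s^2).
\end{equation}
\end{lemma}

We apply it to $X_i=\alpha(Y_i-m-\eta)$, with $s=\alpha\sigma$. Let us start with
$b=1$, and put
\[
v_*=\sigma^2+\chi_*\tau^2,\qquad\alpha=\frac{\eta}{v_*+2\eta^2},\qquad
u=\alpha\eta\le\frac12,\qquad\beta=\frac{\sigma^2}{v_*}.
\]
Averaging \eqref{eq:b1} over $i$ gives
\[
\frac1n\sum_{i=1}^n\log\E\bigl[e^{\phi_1(X_i)}\bigr]\le-u+\frac{\alpha^2v_*}{2}
+\frac12\Bigl[\chi_*u^2+\alpha^2\sigma^2
\Bigl(u+\frac{\alpha^2\tau^2+u^2}{2}\Bigr)\Bigr].
\]
Here $\alpha^2v_*=u-2u^2$, so that $\alpha^2\sigma^2\le\beta u$ and
$\alpha^2\tau^2\le6(1-\beta)u$. The square bracket is thus at most
$u^2\bigl[\frac14+\beta+3\beta(1-\beta)+\frac14\bigr]\le2u^2$, and the whole
right-hand side is at most $-u/2$. Arguing as for Proposition \ref{prop:upper} and
solving $nu/2=L$, we obtain the following bound.

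\begin{prop}\label{prop:wide}
Assume that $n>4L$ and take
\[
\eta=\sqrt{\frac{2(\sigma^2+\chi_*\tau^2)L}{n-4L}},\qquad
\alpha=\frac{\eta}{\sigma^2+\chi_*\tau^2+2\eta^2}.
\]
For any $\P\in\cS_{\sigma,\tau}$, with probability at least $1-2\epsilon$,
$|\hth_{1,\alpha}-m|<\eta$.
\end{prop}

When $b>1$, we take $\alpha=\eta/\vS$. By \eqref{eq:bgen} and \eqref{eq:vS}, as
soon as $\alpha\sigma\le1$, the corresponding average is at most
\[
-\alpha\eta+\frac{\alpha^2(\vS+\chi\eta^2)}{2}+C\alpha^3\sigma(v+\eta^2)
=-\frac{\eta^2}{2\vS}+O(\eta^3).
\]

\begin{prop}\label{prop:wider}
Assume that $\tau^2>\sigma^2/\rho_*$. There is a constant $C'$, depending only on
$\sigma$ and $\tau$, such that for any $n$, any $0<\eta\le\vS/\sigma$ and any
$\P\in\cS_{\sigma,\tau}$,
\[
\P\bigl(|\hth_{b,\eta/\vS}-m|\ge\eta\bigr)
\le2\exp\Bigl[-\frac{n\eta^2}{2\vS}(1-C'\eta)\Bigr].
\]
\end{prop}

Both propositions hold, with the same proofs, for any $\P\in\cH_{\sigma,\tau}$
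such that $\max_i\Var(Y_i)\le\sigma^2$. Here are some values of the three
variances, for $\sigma=1$.
\[
\begin{array}{l|cccc}
\tau^2&1&5&100&10^4\\\hline
v&2&6&101&10001\\
\vH&1.44&2.79&21.7&1086\\
\vS&1.20&1.98&13.6&609
\end{array}
\]

\section{Lower bounds}

In this section an estimator is any measurable map $\hth:\R^n\to\R$. For a model
$\mathcal M$, we consider the minimax error probability and the minimax deviation
\[
\Pi_n(\mathcal M,\eta)=\inf_{\hth}\sup_{\P\in\mathcal M}
\P\bigl(|\hth-m|\ge\eta\bigr),\qquad
R_n(\mathcal M,\epsilon)=\inf\bigl\{\eta:\Pi_n(\mathcal M,\eta)\le2\epsilon\bigr\}.
\]
The three propositions below are proved in Section \ref{sec:proofs}.

\subsection{Lower bound for independent observations}

\begin{prop}\label{prop:lowH}
For any $n\ge1$ and $\eta>0$, putting $\nu=n\eta^2/(\tau^2+\eta^2)$,
\[
\Pi_n(\cH_{\sigma,\tau},\eta)\ge\frac{\sigma^2}{v+\eta^2}\;
\frac{e^{-nI(\eta)}}{\sqrt{8(\nu+2)}}.
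\]
If $\tau^2\ge(n-1)\eta^2$, we also have
$\Pi_n(\cH_{\sigma,\tau},\eta)\ge\sigma^2/[4(\sigma^2+n\eta^2)]$.
\end{prop}

Since $\nu\le n$, this matches Proposition \ref{prop:upper} up to a factor of
order $\sqrt n$ when $\eta$ is fixed. Suppose instead that $\tau>0$, $L\to\infty$,
$L/n\to0$ and $\eta^2=2\lambda\vH L/n$ with $\lambda<1$. Then
$nI(\eta)\sim\lambda L$ and $\nu=O(L)$, so that the lower bound eventually exceeds
$2\epsilon$.

\begin{cor}\label{cor:H}
For any $\sigma,\eta>0$ and $\tau\ge0$,
\[
\lim_{n\to\infty}-\frac1n\log\Pi_n(\cH_{\sigma,\tau},\eta)
=\frac{\eta^2}{2(\tau^2+\eta^2)}\log\Bigl(1+\frac{\tau^2+\eta^2}{\sigma^2}\Bigr).
\]
For fixed $\sigma,\tau>0$, when $L\to\infty$ and $L/n\to0$,
$R_n(\cH_{\sigma,\tau},\epsilon)\sim\sqrt{2\vH L/n}$.
\end{cor}

The second part of Proposition \ref{prop:lowH} describes the opposite situation,
in which $\tau/\sigma$ is very large for the required confidence. If
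$\epsilon<1/8$ and $\tau^2\ge\sigma^2/(8\epsilon)$, it gives
\[
R_n(\cH_{\sigma,\tau},\epsilon)\ge\frac{\sqrt{1-8\epsilon}}{2}\,
\frac{\sigma}{\sqrt{2n\epsilon}}.
\]
This is about half of Chebyshev's bound for the empirical mean, which can then no
longer be substantially improved.

\subsection{Lower bound for identically distributed noise}

Here the obstacle is that a few unusual means cannot be told from a few outliers
of the noise, as long as their positions are unknown.

\begin{prop}\label{prop:lowS}
For fixed $\sigma,\tau>0$, when $\eta\to0$ and $n\eta^2\to\infty$,
\[
\Pi_n(\cS_{\sigma,\tau},\eta)\ge
\exp\Bigl[-\frac{n\eta^2}{2\vS}\bigl(1+o(1)\bigr)\Bigr].
\]
\end{prop}

Together with Propositions \ref{prop:wide} and \ref{prop:wider}, it identifies the
minimax deviations.

\begin{cor}
For fixed $\sigma,\tau>0$, when $L\to\infty$ and $L/n\to0$,
$R_n(\cS_{\sigma,\tau},\epsilon)\sim\sqrt{2\vS L/n}$. If
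$\tau^2\le\sigma^2/\rho_*$, this is achieved by Catoni's widest influence
function, with the scale parameter of Proposition \ref{prop:wide}.
\end{cor}

\subsection{Lower bound for an unknown ratio}

The same confusion prevents adaptation to $\tau/\sigma$.

\begin{prop}\label{prop:noadapt}
Fix $0<\sigma<\tau$ and $\sigma'>0$, and let $L\to\infty$ and $L/n\to0$. Suppose
that an estimator satisfies $\P(|\hth-m|\ge\eta_0)\le2\epsilon$ in
$\cS_{\sigma,0}$, and $\P(|\hth-m|\ge\eta_1)\le2\epsilon$ in $\cS_{\sigma',\tau}$.
Then
\[
\eta_0+\eta_1\ge\bigl(1-o(1)\bigr)\sqrt{\frac{2\tau^2\Gamma(\sigma^2/\tau^2)L}{n}}.
\]
\end{prop}

An estimator within a factor $K$ of the minimax deviations in both
$\cH_{\sigma,0}$ and $\cH_{\sigma',\tau}$ would thus force
\[
K\Bigl(\sigma+\sqrt{\Lambda(\sigma'^2,\sigma'^2+\tau^2)}\Bigr)
\ge\tau\sqrt{\Gamma(\sigma^2/\tau^2)}.
\]
Whatever $K$, this fails if we choose first $\sigma$ and then $\sigma'$ small
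enough, because $\Gamma(\rho)/\rho\to\infty$ as $\rho\to0$. The prior information
used in Proposition \ref{prop:adapt} therefore cannot be dropped.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:key}}\label{pf:key}

We have $p(q-q^{-1})=2t$ and $p(q+q^{-1})=2t\coth t$. The second identity gives
$(c+d)(q-p)^2=(q-p)(p-q^{-1})$, whence
\begin{equation}\label{eq:gamma}
\gamma:=1+c+d=\frac{q-q^{-1}}{q-p}=\frac1{1-a}.
\end{equation}
Let us prove \eqref{eq:zmu} first. We can write
\[
B(z)+U(\mu,z)-1=\gamma z^2+2z(\mu+q-q^{-1})+(\mu+q)^2-1-2t.
\]
At $z(\mu)=-(\mu+q-q^{-1})/\gamma$, this is equal to
\[
(\mu+q)^2-1-2t-\frac{(\mu+q-q^{-1})^2}{\gamma}
=a\mu^2+2p\mu+p(q-q^{-1})-2t=a\mu^2+2p\mu.
\]

We will deduce \eqref{eq:compat} from the one-dimensional inequality
\begin{equation}\label{eq:oned}
B(z)+\log U_+(0,z)\ge0,\qquad z\in\R.
\end{equation}
Let $N(z)=cz^2+(q+z)^2>0$ and $h=B+\log N$. Clearly $h(0)=h'(0)=0$. At
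$z_0=p-q<0$ we have $N(z_0)=1-p^2+p^2=1$, so that
\begin{align*}
h(z_0)&=2(t\coth t-1)+\frac{2(q-p)}{q}-2t
=2p\bigl(\cosh t-e^{-t}-\sinh t\bigr)=0,\\
h'(z_0)&=2\bigl(\gamma z_0+q-q^{-1}\bigr)=0,
\end{align*}
the last equality coming from \eqref{eq:gamma}. By Rolle's theorem, $h'$ also
vanishes at some $z_1\in(z_0,0)$. Now $Nh'=NB'+N'$ is a polynomial of degree three
with leading coefficient $2d(1+c)>0$. Therefore
\[
N(z)h'(z)=2d(1+c)(z-z_0)(z-z_1)z.
\]
The sign of $h'$ shows that $h$ reaches its minimum at $z_0$ or at $0$, so that
$h\ge0$. This proves \eqref{eq:oned} for $z\ge-q$. For $z\le-q$, the left-hand
side of \eqref{eq:oned} is $B(z)+\log(cz^2)$. It is decreasing on this half-line,
hence not smaller than $h(-q)\ge0$.

Let now $w'=1-w$, and assume that $wx+w'x'\ge0$. Given $z,z'\in\R$, put
$\bar z=wz+w'z'$ and consider the vectors of the Euclidean plane
\[
\xi=\bigl(\sqrt c\,z,\,(x+q+z)_+\bigr),\qquad
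\xi'=\bigl(\sqrt c\,z',\,(x'+q+z')_+\bigr).
\]
Their squared norms are $U_+(x,z)$ and $U_+(x',z')$. The first coordinate of
$w\xi+w'\xi'$ is $\sqrt c\,\bar z$. The second one is at least $(q+\bar z)_+$,
since the positive part is convex and non-decreasing. By the Cauchy--Schwarz and
triangle inequalities,
\[
\bigl(w'+w\|\xi\|^2\bigr)\bigl(w'\|\xi'\|^2+w\bigr)
\ge\bigl(w'\|\xi'\|+w\|\xi\|\bigr)^2\ge\|w\xi+w'\xi'\|^2\ge U_+(0,\bar z).
\]
Since $B$ is convex, we get
\begin{multline*}
wB(z)+\log\bigl[w'+wU_+(x,z)\bigr]+w'B(z')+\log\bigl[w+w'U_+(x',z')\bigr]\\
\ge B(\bar z)+\log U_+(0,\bar z)\ge0.
\end{multline*}
It remains to take the infimum over $z$ and $z'$. \qed

\subsection{Proof of Lemma \ref{lem:max}}\label{pf:max}

Factors with $u_i=0$ are almost surely equal to one and can be removed. The
function $M$ is then smooth on $[0,1]$, with $M(0)=1$, $\E[M(1)]=1$ and
\[
M'(w)=\sum_{i=1}^n(U_i-u_i)C_i(w),\qquad
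C_i(w)=\frac{1}{(1-w+wu_i)^2}\prod_{j\ne i}\frac{1-w+wU_j}{1-w+wu_j}.
\]
Let $T$ be the first $w\in[0,1]$ such that $M(w)=K$, with $T=+\infty$ if there is
none. For each $w$, the indicator $\one(T\le w)=\one(\max_{[0,w]}M\ge K)$ is a
non-decreasing function of each $U_i$. For any bounded non-decreasing function $g$,
\[
\E\bigl[(U_i-u_i)g(U_i)\bigr]=\E\bigl\{(U_i-u_i)[g(U_i)-g(u_i)]\bigr\}\ge0.
\]
As $C_i(w)$ is non-negative and does not involve $U_i$, conditioning on
$(U_j)_{j\ne i}$ in the $i$th term shows that $\E[M'(w)\one(T\le w)]\ge0$.

We integrate this over $w\in[0,1]$. Fubini's theorem applies, because $|M'|$ is
bounded by a constant times the integrable variable $\prod_j(1+U_j)$. We obtain
$\E\{[M(1)-K]\one(T\le1)\}\ge0$, and therefore $K\,\P(T\le1)\le\E[M(1)]=1$. \qed

\subsection{Proof of Lemma \ref{lem:phi}}\label{pf:phi}

Let us put
\begin{equation}\label{eq:xrho}
x_\rho=\frac{2H(\rho)}{1-\rho}=\frac{1-\rho}{\Gamma(\rho)}.
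\end{equation}
Differentiating $\Gamma$ gives $b=2(\rho^{-1}-1-x_\rho)/x_\rho^2$, that is,
$Q_b(x_\rho)=1/\rho$. From $\chi=\Gamma(\rho)-\rho b$ we then get
\[
x_\rho-\frac{\chi x_\rho^2}{2}=\frac{(1-\rho)x_\rho}{2}+1-\rho=\log\frac1\rho,
\qquad
1-\chi x_\rho=\rho(1+bx_\rho)=\frac{Q_b'(x_\rho)}{Q_b(x_\rho)}.
\]
Thus $g(x)=\log Q_b(x)-x+\chi x^2/2$ vanishes together with its derivative at
$x_\rho$, as it does at $0$. The function $Q_bg'$ is a polynomial of degree three
with leading coefficient $b\chi/2>0$. Its roots are $0$, $x_\rho$ and, by Rolle's
theorem, a point in between. As in Section \ref{pf:key}, it follows that $g\ge0$.
Hence $x-\chi x^2/2\le\phi_b(x)\le x$ for $x\ge0$, which proves the first
statement, $\phi_b$ being odd.

When $b=1$, the equation $g'(x_\rho)=0$ reads
$\chi_*=x_\rho/(2+2x_\rho+x_\rho^2)$, which is at most $1/4$. The inequality
$g(2)\ge0$ gives $\chi_*\ge1-\frac12\log5\ge1/6$.

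Let $f=\exp(\phi_b)$, so that $f(-x)=1/f(x)$. We have $f\le Q_b$ on $\R$. This is
clear for $x\ge0$. For $x<0$ it follows from $e^x\le Q_b(x)$ and
$Q_b(x)Q_b(-x)\ge1$.

If $b=1$, the function $f$ is continuously differentiable and $f''=1$ on
$(0,\infty)$. For $x<0$, $f''(x)=(3y-2)/y^3\le1$, where $y=Q_1(-x)\ge1$. Thus
$\E[f(X)]\le f(\mu)+s^2/2$, and
\[
\log\E[f(X)]\le\phi_1(\mu)+\frac{s^2}{2}f(-\mu)
\le\mu+\frac{\chi_*\mu^2}{2}+\frac{s^2}{2}Q_1(-\mu),
\]
which is \eqref{eq:b1}.

Assume now that $b>1$, and let $C$ denote constants depending only on $b$. Choose
$\delta>0$ such that $f(x)=e^x\le b$ on $[-2\delta,2\delta]$.

Suppose first that $|\mu|\le\delta$, and let
$T_\mu(x)=e^\mu(1+x-\mu)+b(x-\mu)^2/2$. By Taylor's formula, $f\le T_\mu$ on
$[-2\delta,2\delta]$. The difference $Q_b-T_\mu$ is an affine function whose
coefficients are bounded by $C|\mu|$. Hence $f(x)\le Q_b(x)\le
T_\mu(x)+C|\mu|(x-\mu)^2$ for $|x|>2\delta$. It follows that
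$\E[f(X)]\le e^\mu+(b/2+C|\mu|)s^2$, and that
\[
\log\E[f(X)]\le\mu+\frac{bs^2}{2}+C|\mu|s^2.
\]
This implies \eqref{eq:bgen}, since $2|\mu|s\le\mu^2+s^2$.

Suppose next that $|\mu|>\delta$. As $\phi_b$ is Lipschitz,
$f(\mu+y)/f(\mu)\le1+C|y|$ for $|y|\le1$. For $|y|>1$, the same ratio is at most
$Q_b(\mu+y)$ if $\mu>0$, and at most $f(y)f(-\mu)\le Q_b(y)Q_b(-\mu)$ if $\mu<0$.
In both cases it is at most $C(1+\mu^2)y^2$. Therefore
\[
\log\E[f(X)]\le\phi_b(\mu)+Cs+C(1+\mu^2)s^2
\le\mu+\frac{\chi\mu^2}{2}+Cs\mu^2,
\]
where we used $s\le1$ and $|\mu|>\delta$. \qed

\subsection{Proof of Proposition \ref{prop:lowH}}

For two probability measures $\P_-$ and $\P_+$, let $|\P_-\wedge\P_+|$ be the
integral of the minimum of their densities. We call it their overlap. Any
estimator satisfies Le Cam's inequality
\begin{equation}\label{eq:lecam}
\P_-(\hth\ge0)+\P_+(\hth\le0)\ge|\P_-\wedge\P_+|.
\end{equation}

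Let $k=\lceil\nu\rceil\in\{1,\dots,n\}$, and put
\[
\mu=\frac{n\eta}{k},\qquad V=\frac{n\sigma^2}{k},\qquad
y=\sqrt{\mu^2+V},\qquad s=\frac\mu y.
\]
Under $\P_\pm$, let $Y_1,\dots,Y_k$ be i.i.d., with values in $\{-y,y\}$ and mean
$\pm\mu$, and let $Y_i=0$ for $i>k$. Then $m=\pm\eta$, the average variance is
$\sigma^2$, and the dispersion of the means is $\eta^2(n/k-1)\le\tau^2$. Thus
$\P_\pm\in\cH_{\sigma,\tau}$, and
$\Pi_n(\cH_{\sigma,\tau},\eta)\ge\frac12|\P_-\wedge\P_+|$. With $t$ as in
\eqref{eq:param},
\[
1-s^2=\Bigl(1+\frac{n\eta^2}{k\sigma^2}\Bigr)^{-1}\ge e^{-2t}.
\]
Let $j\le\nu+2$ be the even element of $\{k,k+1\}$. Observing $j$ two-valued
variables instead of $k$ can only decrease the overlap. A sequence of length $j$
with as many positive as negative terms has probability $2^{-j}(1-s^2)^{j/2}$
under both distributions. Therefore
\[
|\P_-\wedge\P_+|\ge\binom{j}{j/2}2^{-j}(1-s^2)^{j/2}
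\ge\frac{e^{-tj}}{\sqrt{2j}}\ge\frac{e^{-t\nu-2t}}{\sqrt{2(\nu+2)}}.
\]
This proves the first claim, because $t\nu=nI(\eta)$ and
$e^{-2t}=\sigma^2/(v+\eta^2)$.

If $\tau^2\ge(n-1)\eta^2$, then $k=1$ and the overlap is
$1-s\ge(1-s^2)/2=\sigma^2/[2(\sigma^2+n\eta^2)]$. \qed

\subsection{Proof of Proposition \ref{prop:lowS}}

Let $\rho$ and $x_\rho$ be given by \eqref{eq:rho} and \eqref{eq:xrho}, and put
\[
\alpha=\frac{\eta}{\vS},\qquad\sigma_0^2=\sigma^2-\rho\tau^2\ge0,\qquad
k=\Bigl\lceil\frac{n\alpha^2\tau^2}{x_\rho^2}\Bigr\rceil,\qquad
y=\tau\sqrt{\frac nk},\qquad\pi=\frac{\rho k}{n}.
\]
Our assumptions imply that $k\to\infty$ and $k/n\to0$. Let $A$ be a uniformly
distributed subset of $\{1,\dots,n\}$ of size $k$. Let the $\xi_i$ be Bernoulli
variables with parameter $\pi$, and let the $Z_i$ be Gaussian variables with mean
$\pm\alpha\sigma_0^2$ and variance $\sigma_0^2$, all of them being independent. We
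define $\P_\pm$ by
\[
Y_i=Z_i+D_i,\qquad D_i=\pm y\bigl[\one(i\in A)-\xi_i\bigr].
\]

Given $A$, the centered observations are i.i.d., with variance at most
$\sigma_0^2+\pi y^2=\sigma^2$, and the dispersion of the means is at most
$ky^2/n=\tau^2$. Moreover $m=\pm m_0$, where $m_0$ does not depend on $A$ and, by
\eqref{eq:xrho} and \eqref{eq:vS},
\[
m_0=\alpha\sigma_0^2+(1-\rho)\tau\sqrt{k/n}
\ge\alpha\bigl[\sigma_0^2+\tau^2\Gamma(\rho)\bigr]=\eta.
\]
So $\P_\pm$ is a mixture of elements of $\cS_{\sigma,\tau}$ for which
$\pm m\ge\eta$, and \eqref{eq:lecam} gives
$\Pi_n(\cS_{\sigma,\tau},\eta)\ge\frac12|\P_-\wedge\P_+|$.

The sample is a function of the independent vectors $Z$ and $D$. Hence the overlap
is at least the product of the overlaps of their distributions. The one of $Z$ is
$2\Phi(-\sqrt n\,\alpha\sigma_0)$, where $\Phi$ is the standard normal
distribution function; this includes the case $\sigma_0=0$.

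As for $D$, consider a vector with $k$ entries equal to $y$, $k$ entries equal to
$-y$ and zeros elsewhere. Under either sign it determines $A$ and the $\xi_i$, and
it has probability $\binom nk^{-1}\pi^k(1-\pi)^{n-k}$. There are
$\binom nk\binom{n-k}{k}$ such vectors. By Stirling's formula, the overlap for $D$
is thus at least
\begin{equation}\label{eq:binom}
\binom{n-k}{k}\pi^k(1-\pi)^{n-k}=\exp\bigl[-kH(\rho)+o(k)\bigr].
\end{equation}
Since $H(\rho)/x_\rho^2=\Gamma(\rho)/2$, we conclude that
\[
-\log|\P_-\wedge\P_+|\le\frac{n\alpha^2}{2}
\bigl[\sigma_0^2+\tau^2\Gamma(\rho)\bigr]\bigl(1+o(1)\bigr)
=\frac{n\eta^2}{2\vS}\bigl(1+o(1)\bigr).
\]
\qed

\subsection{Proof of Proposition \ref{prop:noadapt}}

Let now $\rho=\sigma^2/\tau^2$ and $\lambda\in(0,1)$. Put
$k=\lfloor\lambda L/H(\rho)\rfloor$, $y=\tau\sqrt{n/k}$ and $\pi=\rho k/n$.
Consider an i.i.d.\ sample taking the value $y$ with probability $\pi$ and the
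value $0$ otherwise. It belongs to $\cS_{\sigma,0}$ and has mean $\rho ky/n$.

The probability that it contains exactly $k$ non-zero entries is at least
\eqref{eq:binom}, which is eventually larger than $2\epsilon$. There is
consequently a vector of this form at which $|\hth-\rho ky/n|<\eta_0$. The Dirac
mass at this vector belongs to $\cS_{\sigma',\tau}$ and has $m=ky/n$, so that
$|\hth-ky/n|<\eta_1$ at the same vector. Hence
\[
\eta_0+\eta_1>(1-\rho)\tau\sqrt{k/n}\sim\sqrt{2\lambda\tau^2\Gamma(\rho)L/n},
\]
and $\lambda$ can be taken arbitrarily close to one. \qed

\section{Conclusion}

The dispersion of the means has no effect on the minimax mean square error, nor on
the minimax deviations of Gaussian samples. With heavy tails, it does affect the
deviations at high confidence levels, though by less than the total variance
suggests. The relevant variance is the logarithmic mean of $\sigma^2$ and
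$\sigma^2+\tau^2$ for general independent observations, and the smaller quantity
$\vS$ for identically distributed noise. In the first model, the optimal exponent
is reached as soon as $\tau/\sigma$ is known.

Some questions remain. Our bounds on $\Pi_n(\cH_{\sigma,\tau},\eta)$ differ by a
polynomial factor, which we have not tried to determine. In $\cS_{\sigma,\tau}$,
we have found the optimal constant only for $1\ll L\ll n$, and we do not know
whether it can be reached when the scale is unknown.

\end{document}
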